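# The completeness of compression in classification with guaranteed error

Claude

*Autonomous unpublished manuscript*

**Abstract** A classifier that may return *unknown* can be trained on $N$ examples so that, under every data generation mechanism, its probability of error is dominated by a Beta distribution with first parameter $k$. The standard way to achieve this is compression: the classifier depends on the data through $k$ active examples. We prove a converse, for fixed $k$ and large $N$. Any learning machine with this guarantee can be replaced by one that reads an arbitrarily small fraction of the data as a pilot and retains at most $k$ of the other examples. The new machine has a Beta guarantee with the same $k$. Under every mechanism for which the original machine converges, it gives the same answers outside a set of arbitrarily small probability. We also determine, for an arbitrary family of mechanisms, the least $k$ that is compatible with a vanishing *unknown* region. It is the least number of randomly flipped labels that a test can detect. When this number is finite, the best achievable probability that the error exceeds $c/N$ is of order $c^{k-1}e^{-c}$ for large $c$. The number equals $\lfloor d/2\rfloor+1$ for half-spaces in $\mathbb R^d$, and it is at most $p+1$ for standard neural networks with $p$ parameters, whatever their VC dimension.

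**Keywords** Guaranteed generalization error · Sample compression · Tolerance regions · Ternary-valued classifiers · Hypothesis testing

## 1 Introduction

### 1.1 Preliminaries and notations

An *example* is a pair $z=(x,y)$ in $Z=X\times\{0,1\}$, where $X$ is a measurable space of instances. A *mechanism* is a probability $P$ on $Z$, with marginal $\mu$ on $X$. Labels may be noisy, and examples are drawn independently. We write $\bar z=(x,1-y)$ for the example with flipped label, and $\bar P$ for the distribution of $\bar z$.

A *classifier* is a measurable map $\hat y:X\to\{0,1,\textit{unknown}\}$. Its probabilities of error and of *unknown* are

$$PE(\hat y)=P\{\hat y(x)=1-y\},\qquad PU(\hat y)=\mu\{\hat y(x)=\textit{unknown}\}.$$

The *region* of $\hat y$ is the set $\Gamma\subseteq Z$ of examples on which it does not err. Thus

$$P(Z\setminus\Gamma)=PE(\hat y),\qquad \bar P(\Gamma)=PE(\hat y)+PU(\hat y).\tag{1}$$

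A *machine* $A$ produces, for each $N$, a classifier $A_N$ from $N$ examples. Training may use a random seed, and the output is assumed jointly measurable in the examples, the seed and $x$. We say that $A$ *learns* a nonempty family $\mathcal P$ of mechanisms if

$$\sup_{P\in\mathcal P}E[PE(A_N)+PU(A_N)]\to0 .$$

### 1.2 The Beta guarantee

The upper tail of the $Beta(k,N+1-k)$ distribution is

$$B_{k,N}(\epsilon)=\sum_{i=0}^{k-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}.$$

Call $A$ *$k$-guaranteed* if there are integers $M=M_N=o(N)$ such that, for all large $N$,

$$\Pr\{PE(A_N)>\epsilon\}\le B_{k,N-M}(\epsilon)\qquad\text{for every }P\text{ and every }\epsilon\in(0,1).\tag{2}$$

The Guaranteed Error Machine (GEM) of Campi (2010) satisfies this inequality with $M=1$ whenever $\mu$ has a density. It sets one example aside and builds its classifier from at most $k$ others.

Inequality (2) says nothing about the *unknown* region, and this leaves two questions. Could a machine that uses all its data freely have the same guarantee and answer more often than any machine restricted to $k$ active examples? And for which mechanisms can a $k$-guaranteed machine answer almost always?

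Our answers need less than (2). Let $\pi_j(c)=e^{-c}c^j/j!$, and define the *tail profile*

$$\Phi_A(c)=\limsup_{N\to\infty}\ \sup_P\ \Pr\{PE(A_N)>c/N\},$$

where the supremum is over all mechanisms. A $k$-guaranteed machine has $\Phi_A(c)\le\sum_{j<k}\pi_j(c)$, so it satisfies

$$\liminf_{c\to\infty}\ \Phi_A(c)/\pi_k(c)=0.\tag{3}$$

Condition (3) asks only for a tail of smaller order than that of the next Beta distribution, with parameter $k+1$.

### 1.3 The sieve machine

We introduce a compression machine, the *sieve*. It reads a pilot of $M$ examples and retains at most $k$ of the remaining ones, and for this reason it satisfies the inequality in (2).

Theorem 1 shows that a sieve can imitate any machine satisfying (3), wherever that machine converges. The machine is used as a black box, and $k$ does not increase. Ordinary sample splitting cannot do this. A classifier trained on a fraction $\alpha$ of the data may have an error of order $k/(\alpha N)$, and validating it on the other examples does not lower that error. The sieve recovers the factor $1/\alpha$ by adding *unknown*'s on a small set.

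Theorem 2 answers the second question. A family can be learned by a $k$-guaranteed machine exactly when $k$ flipped labels in a large sample can be detected. No structure is assumed on the family. Theorem 3 turns this criterion into an exact combinatorial formula when the labels come from a class of functions.

### 1.4 Bibliographical notes

Beta distributions for the probability of a data-dependent region go back to (Wilks 1941; Tukey 1947). They were obtained for convex programs in (Campi and Garatti 2008) and for abstract selection maps in (Campi 2010); see (Calafiore 2026) for a recent general treatment. Bounds for stable compression are given in (Bousquet et al. 2020; Campi and Garatti 2023), and tightness is studied in (Paccagnan and Tirlea 2026). These results start from a compression structure and describe its error.

In the opposite direction, learnability implies compression with a loss in size (Moran and Yehudayoff 2016; David et al. 2016). For stable compression a loss is unavoidable: Benevides et al. (2026) announce classes of VC dimension $d$ that need of order $d^2$ examples. Our results show that, with a pilot and a small *unknown* region, the compression size matches the parameter of the guarantee exactly. For guarantees on the *expected* error, the corresponding fact is the universality of conformal prediction (Vovk et al. 2005; Angelopoulos et al. 2024). Campi (2010) drew a parallel between conformal predictors and GEM, and Theorem 1 supplies a universality theorem on the GEM side.

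Classification with no errors at all is governed by the star number (El-Yaniv and Wiener 2010; Hanneke and Yang 2015; Hanneke 2016). The work closest to Theorem 3 is (Jiang 2026). It determines, within absolute constants, the minimax expected cost of errors and rejections for a class, by means of "panel systems" that include the stars of Sect. 4. Theorem 3 concerns a guarantee valid under all mechanisms, and gives its exact parameter. Similar patterns define dp-rank in model theory (Simon 2015).

Several ideas in the construction are borrowed. Retaining the examples on which a rule fails is standard (Floyd and Warmuth 1995). Averaging over subsamples is known to stabilize a black box (Soloff et al. 2024), and tests were turned into learners by Vadhan (2017). Point 2 of our algorithm is an elementary form of the hypergraph container method (Balogh et al. 2015; Saxton and Thomason 2015). Related thresholds trade mistakes for abstentions in (Sayedi et al. 2010), and probabilities of $k$-tuples measure uncertainty in (Hanneke 2012; Goel et al. 2023).

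## 2 The sieve algorithm

A *test* on $n$ examples is a symmetric measurable function $T:Z^n\to[0,1]$, read as the probability of accepting the sample. The algorithm takes integers $k\ge1$ and $n\ge2k$, a test $T$, a threshold $\theta>0$, an initial set $\Gamma_0\subseteq Z$, and more than $(k+2)n$ examples. For $D\subseteq Z^j$ and $\mathbf u\in Z^{j-1}$, let $D[\mathbf u]=\{z:(\mathbf u,z)\in D\}$. The only element of $Z^0$ is the empty list $()$.

THE SIEVE ALGORITHM

**0.** Set aside a block $W$ of $2n$ examples and blocks $V_1,\dots,V_k$ of $n$ examples each. Define

$$\nu_j(F)=\frac1n\,\#\{v\in V_j:\ \bar v\in F\setminus\Gamma_0\}.\tag{4}$$

**1.** Let $f(z_1,\dots,z_k)$ be the average of $T(z_1,\dots,z_k,S)$ over the $\binom{2n}{n-k}$ subsamples $S$ of $W$ of size $n-k$. Let $D_k=\{f>1/2\}$.

**2.** For $j=k,\dots,1$, let $D_{j-1}=\{\mathbf u\in Z^{j-1}:\nu_j(D_j[\mathbf u])>\theta\}$.

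**3.** Start with $\mathbf u=()$ and $\Gamma=\Gamma_0\cup D_1$, and scan the remaining examples once. An example that belongs to $\Gamma$ is skipped. Any other example is *active* and is appended to $\mathbf u$. If $\mathbf u$ then has length $j<k$, replace $\Gamma$ by $\Gamma\cup D_{j+1}[\mathbf u]$. If it has length $k$, replace $\Gamma$ by $Z$.

**4.** At an instance $x$, return *unknown* if both $(x,0)$ and $(x,1)$ are in $\Gamma$, return $1$ if only $(x,1)$ is, and return $0$ otherwise.

The set $D_k$ consists of the $k$-tuples that look genuine to the test. Point 2 ensures that $k$ active examples would form a tuple outside $D_k$. If the test seldom rejects genuine samples, such a tuple is unlikely to occur anywhere in the data, so the algorithm is unlikely to end with $\Gamma=Z$.

A *$k$-sieve* is a machine that chooses $T$ and $\Gamma_0$ from some initial examples, possibly none, and runs the algorithm on the others. Its *pilot* consists of the $M$ examples not scanned in point 3. Given the pilot, the classifier is determined by at most $k$ active examples, and deleting skipped examples leaves it unchanged.

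**Proposition 1** *Every $k$-sieve $G$ satisfies $\Pr\{PE(G_N)>\epsilon\}\le B_{k,N-M}(\epsilon)$ for every $P$ and every $\epsilon\in(0,1)$.*

To state the converse, train $A$ twice on independent samples of size $n$, with independent seeds, and let

$$\Delta_n(P)=E\big[\mu\{A_n(x)\ne A_n'(x)\}\big].$$

We say that $A$ *converges under $P$* if $\Delta_n(P)\to0$. This holds whenever $E[\mu\{A_n\ne y^*\}]\to0$ for some ternary classifier $y^*$, however large the *unknown* region of $y^*$.

**Theorem 1** *Let $k\ge1$, let $A$ be any machine satisfying (3), and let $\alpha\in(0,1)$. There are constants $L,C,N_0$ and a $k$-sieve $G$ for which the following holds whenever $N\ge N_0$, with $n=\lfloor N/L\rfloor$.*

*The pilot has size $M\le\alpha N$. The classifier $G_N$ is obtained from $A_n$, trained on the first $n$ examples, by changing some answers to unknown. For every mechanism $P$,*

$$E\big[\mu\{G_N(x)\ne A_n(x)\}\big]\le\alpha+C\,\Delta_n(P).\tag{5}$$

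For a test $T$ and examples $z_1,\dots,z_n$ drawn from $P$, define

$$a(T,P)=1-E[T(z_1,\dots,z_n)],\qquad b_k(T,P)=E[T(\bar z_1,\dots,\bar z_k,z_{k+1},\dots,z_n)].$$

These are the probabilities of rejecting a genuine sample and of accepting one with $k$ flipped labels. Let

$$\kappa_k(\mathcal P)=\limsup_{n\to\infty}\ \inf_T\ \sup_{P\in\mathcal P}\ [a(T,P)+b_k(T,P)].$$

Then $\kappa_0=1$, and $\kappa_k=0$ means that $k$ flipped labels are *detectable*.

**Theorem 2** *For every family $\mathcal P$ and every $k\ge1$, the following are equivalent:*

*(a) some machine satisfying (3) learns $\mathcal P$;*

*(b) some $k$-guaranteed machine learns $\mathcal P$;*

*(c) some $k$-sieve with a pilot of size $o(N)$ learns $\mathcal P$;*

*(d) $\kappa_k(\mathcal P)=0$.*

*Moreover, every machine $A$ that learns $\mathcal P$ satisfies*

$$\Phi_A(c)\ge\kappa_j(\mathcal P)\,\pi_j(c)\qquad\text{for all }c>0\text{ and }j\ge0.\tag{6}$$

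The *index* $k^*(\mathcal P)$ is the least $k$ with these properties, or $\infty$ if there is none. By (b), every larger $k$ has them too. The proofs are in Sect. 5.

## 3 Use of the results

(i) *The optimal tail.* Since $\kappa_{k^*-1}>0$, Theorem 2 gives the following.

**Corollary 1** *If $k^*=k^*(\mathcal P)$ is finite, then for every $c>0$*

$$0<\kappa_{k^*-1}(\mathcal P)\,\pi_{k^*-1}(c)\ \le\ \inf_{A\text{ learns }\mathcal P}\Phi_A(c)\ \le\ \sum_{j<k^*}\pi_j(c),$$

*and a single sieve satisfies the upper bound for all $c$.*

Both bounds are of order $c^{k^*-1}e^{-c}$ for large $c$. No family therefore has an optimal tail of order $c^{3/2}e^{-c}$, or $c\ln c\;e^{-c}$. The integer parameter of the Beta distribution is a property of the learning problem.

(ii) *Improving a guarantee.* Condition (3) still holds if the right side of (2) is multiplied by a constant, or if the Beta parameter $k$ is raised to any real number below $k+1$. Theorems 1 and 2 remove both losses. For instance, one may select among a fixed number of $k$-guaranteed machines after seeing the data. Where the selection converges, the sieve imitates it without the factor due to the union bound.

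(iii) *The cost of the pilot.* If answers may be withheld at random, the pilot can be removed from the guarantee. Draw an independent $\xi\sim Beta(N-M+1,M)$, and issue each answer only with probability $\xi$. This multiplies the error by $\xi$. The product of independent $Beta(k,N-M+1-k)$ and $Beta(N-M+1,M)$ variables is $Beta(k,N+1-k)$, so the bound in Proposition 1 becomes $B_{k,N}(\epsilon)$. The expected probability of *unknown* grows by at most $M/(N+1)$.

(iv) *Mechanisms with a density.* For a given $P$, the proofs use the guarantee of $A$ only on mechanisms whose marginal is absolutely continuous with respect to $\mu$. If the guarantee is known only for marginals with a density, with label noise allowed, Theorem 1 holds for those mechanisms.

(v) *Tolerance regions and prediction sets.* Theorem 1 follows from inequality (11) below, whose proof uses only that $\bar z$ can be generated from $z$. So $Z$ may be any measurable space, and $A$ any rule that outputs a region $\Gamma$, with error $P(Z\setminus\Gamma)$. If $\bar z$ is uniform on a bounded domain, $\bar P(\Gamma)$ is the normalized volume of a tolerance region. If $\bar z=(x,y')$ with $y'$ drawn from a reference distribution, it is the mean size of a prediction set. In both cases (11) bounds the size added by the sieve.

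(vi) *Limitations.* Throughout, $k$ is fixed as $N$ grows, and our constants grow at least exponentially with $k$. Theorem 1 gives no comparison where $A$ fails to converge. The classifier depends on the whole pilot, so the sieve is not a compression scheme without side information. Point 1 averages over exponentially many subsamples, and no computational efficiency is claimed.

## 4 The index of some families

Let $H$ be a nonempty class of measurable functions $X\to\{0,1\}$. Let $\mathcal P_H$ consist of the mechanisms with arbitrary $\mu$ and $y=h(x)$ for some $h\in H$. We assume that single instances are measurable, as is the set of samples of each size that are consistent with $H$.

A *star of rank $r$ and width $m$* consists of $r$ disjoint *rows* of $m$ instances and a labeling $g$ of these instances, with the following property. For every *transversal*, that is, every choice of one instance per row, some $h\in H$ differs from $g$ on the transversal and agrees with $g$ on the rest of the star. The *star rank* $s(H)$ is the supremum of the $r$ for which stars of every width exist, or $0$ if there is no such $r\ge1$.

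**Theorem 3** $k^*(\mathcal P_H)=s(H)+1$.

**Corollary 2**

*(a) If $H$ induces $O(n^p)$ labelings on $n$ instances, then $k^*(\mathcal P_H)\le p+1$. The index is finite exactly when the VC dimension is finite.*

*(b) If $H$ is defined with $p$ real parameters in an o-minimal structure on the real field, then $k^*(\mathcal P_H)\le p+1$. This includes every fixed network with $p$ parameters and ReLU, logistic or tanh units.*

*(c) For half-spaces in $\mathbb R^d$, $k^*(\mathcal P_H)=\lfloor d/2\rfloor+1$.*

Thus a network with $p$ parameters can be learned with expected error at most $(p+1+o(1))/N$. This bound holds under every mechanism, and the *unknown* region vanishes when the network model is correct. By comparison, the VC dimension of such networks can be of order $p^2$ (Koiran and Sontag 1997). Every machine that always answers then has worst-case error of order at least $p^2/N$ on $\mathcal P_H$ (Ehrenfeucht et al. 1989).

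When $\mu$ is restricted, the index can be finite even though the VC dimension is infinite.

**Corollary 3** *Let $\mu$ be uniform on $[0,1]^d$, and let the label be the indicator of an arbitrary closed convex subset. This family has index $d+1$.*

## 5 Proofs

### 5.1 Proof of Proposition 1

The classifier errs only outside $\Gamma$. Condition on the pilot and on the choice of $T$ and $\Gamma_0$. Let $p_t$ be the value of $P(Z\setminus\Gamma)$ just before the $t$-th scanned example is read. Using independent coins, mark this example as follows. If $p_t>\epsilon$, mark it with probability $\epsilon/p_t$ when it is active, and never otherwise. If $p_t\le\epsilon$, mark it with probability $\epsilon$. Given the past, each example is marked with probability $\epsilon$, so the number of marks is binomial with parameters $N-M$ and $\epsilon$.

Suppose that $P(Z\setminus\Gamma)>\epsilon$ at the end. Since $\Gamma$ only grows, all $p_t$ exceed $\epsilon$, and every marked example is active. Since $\Gamma\ne Z$, fewer than $k$ examples are active. Hence there are fewer than $k$ marks, an event of probability $B_{k,N-M}(\epsilon)$. □

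### 5.2 The size of the region

In this subsection $P$, $T$ and $\Gamma_0$ are fixed, and the algorithm receives at most $N$ examples. Put

$$\nu(F)=\bar P(F\setminus\Gamma_0),\qquad a=a(T,P),\qquad b=\int T\,d(\nu^k\times P^{n-k}).$$

When $\Gamma_0$ is empty, $b=b_k(T,P)$.

The first lemma controls all $k$-tuples of scanned examples at once. A union bound would cost a factor of order $N^k$. The averaging in point 1 reduces this to a power of $N/n$.

**Lemma 1** *With probability at least $1-4a(9N/n)^k$, every $k$-tuple of scanned examples with distinct indexes belongs to $D_k$.*

*Proof* Let $R=1-T$, so that $E[R^2]\le a$. The decomposition of Hoeffding (1948) gives

$$R(z_1,\dots,z_n)=\sum_{J\subseteq\{1,\dots,n\}}R_{|J|}(z_J),$$

where each $R_l$ is symmetric and integrates to zero under $P$ in each of its $l$ arguments. Terms evaluated on different index sets of independent examples are orthogonal. With $\sigma_l^2=E[R_l^2]$, we have

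$$\sum_{l=0}^n\binom nl\sigma_l^2\le a.\tag{7}$$

A given set of $l$ positions in $W$ lies in a fraction $\rho_l=\binom{n-k}l/\binom{2n}l\le2^{-l}$ of the subsamples used in point 1. Hence, for a set $I$ of $k$ scanned positions,

$$1-f(z_I)=\sum_{J\subseteq I}r(J),\qquad r(J)=\sum_{l=0}^{n-k}\rho_l\sum_{|K|=l}R_{|J|+l}(z_J,w_K),$$

where $K$ ranges over sets of positions in $W$. Note that $r(J)$ does not depend on $I$. For $|J|=j\le k$, orthogonality gives

$$\begin{aligned}
E[r(J)^2]&=\sum_{l=0}^{n-k}\rho_l\binom{n-k}l\sigma_{j+l}^2\ \le\ \sum_{l=0}^{n-k}2^{-l}\binom{n-j}l\sigma_{j+l}^2\\
&=\binom nj^{-1}\sum_{l=0}^{n-k}2^{-l}\binom{j+l}j\binom n{j+l}\sigma_{j+l}^2\ \le\ 2^ja\binom nj^{-1}.
\end{aligned}$$

The last step uses $\binom{j+l}j\le2^{j+l}$ and (7).

Let $Y_j$ be the maximum of $|r(J)|$ over all sets of $j$ scanned positions. Bounding a maximum of squares by their sum, and using $n\ge2k$, we get

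$$E[Y_j^2]\le2^ja\binom Nj\Big/\binom nj\le a(4N/n)^j.$$

Now $\max_I(1-f(z_I))\le\sum_{j=0}^k\binom kjY_j$. By Minkowski's inequality, this maximum has $L^2$ norm at most

$$\sqrt a\,\big(1+2\sqrt{N/n}\big)^k\le\sqrt a\,(9N/n)^{k/2}.$$

If some tuple is outside $D_k$, the maximum is at least $1/2$. Markov's inequality for its square completes the proof. □

**Proposition 2** *The final set $\Gamma$ satisfies*

$$E[\bar P(\Gamma\setminus\Gamma_0)]\le k\theta+\frac{2b}{\theta^k}+4a\Big(\frac{9N}n\Big)^k+k\sqrt{\frac{k\ln N}{2n}}.\tag{8}$$

*Proof* By point 2, $\mathbb I_{D_{j-1}}(\mathbf u)\le\theta^{-1}\nu_j(D_j[\mathbf u])$. Iteration gives

$$\mathbb I\{()\in D_0\}\le\theta^{-k}(\nu_1\times\dots\times\nu_k)(D_k).$$

The measures $\nu_j$ have mean $\nu$, and are independent of one another and of $W$. Since $\mathbb I_{D_k}\le2f$,

$$\Pr\{()\in D_0\}\le2\theta^{-k}E\Big[\int f\,d\nu^k\Big]=2b\,\theta^{-k}.\tag{9}$$

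Next consider the differences $\nu(D_j[\mathbf u])-\nu_j(D_j[\mathbf u])$, where $1\le j\le k$ and $\mathbf u$ consists of the scanned examples at $j-1$ fixed positions. Let $\eta$ be the maximum of zero and all these differences. It is a maximum of at most $N^k$ variables. The set $D_j[\mathbf u]$ depends only on $W,V_{j+1},\dots,V_k$ and the scanned examples, so it is independent of $V_j$. By Hoeffding's lemma, the moment generating function of each difference at $\lambda>0$ is at most $e^{\lambda^2/(8n)}$. Therefore

$$E[\eta]\le\inf_{\lambda>0}\Big(\frac{k\ln N}\lambda+\frac\lambda{8n}\Big)=\sqrt{\frac{k\ln N}{2n}}.$$

Suppose that $()\notin D_0$ and that the event of Lemma 1 occurs. An example appended to a list $\mathbf u$ of length $j-1$ lies outside $\Gamma$, hence outside $D_j[\mathbf u]$. So, for every $j\ge0$ reached by the algorithm, the list of the first $j$ active examples is not in $D_j$. By Lemma 1, the list never reaches length $k$.

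It follows that $\Gamma$ is the union of $\Gamma_0$ and at most $k$ sets $D_{j+1}[\mathbf u]$ with $\mathbf u\notin D_j$. Each has $\nu_{j+1}$-measure at most $\theta$, so $\nu(\Gamma)\le k(\theta+\eta)$. In all other cases we use $\nu(\Gamma)\le1$. Taking expectations, and using Lemma 1 and (9), gives (8). □

### 5.3 A consequence of the guarantee

For a machine $A$ and a sample $S$, let $\Gamma_S$ be the region obtained by training $A$ on $S$, in uniformly random order and with a fresh seed. The next lemma says that a machine with a light tail must react to $k$ examples from a foreign source.

**Lemma 2** *Let $k\ge0$, $c>0$ and $\tau\in(0,1)$. For probabilities $P,Q$ on $Z$, let $S$ have distribution $Q^k\times P^{n-k}$. Then*

$$\limsup_{n\to\infty}\ \sup_{P,Q}\ \Pr\{Q(\Gamma_S)<\tau\}\le\frac{\Phi_A(c)}{\pi_k(c/(1-\tau))}.\tag{10}$$

*Proof* Let $\lambda=c/((1-\tau)n)$ and $P'=(1-\lambda)P+\lambda Q$. Generate a sample from $P'$ by tossing a coin for each example to select its source. Exactly $k$ examples come from $Q$ with probability $\binom nk\lambda^k(1-\lambda)^{n-k}$, which tends to $\pi_k(c/(1-\tau))$. Given this event, the sample is distributed as $S$ in random order.

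If $Q(\Gamma_S)<\tau$, the error under $P'$ exceeds $\lambda(1-\tau)=c/n$. Hence

$$\binom nk\lambda^k(1-\lambda)^{n-k}\,\Pr\{Q(\Gamma_S)<\tau\}\le\sup_{P'}\Pr\{PE(A_n)>c/n\}.$$

Let $n\to\infty$. □

### 5.4 Proof of Theorem 1

Put

$$L=\lceil(k+4)/\alpha\rceil,\qquad\theta=\frac\alpha{4k},\qquad\beta=\frac{\alpha\theta^k}8.$$

Since $\pi_k(c+1)\ge\pi_k(c)/e$, condition (3) provides a $c$ with $\Phi_A(c)<\beta\,\pi_k(c+1)$. Let $\tau=1/(c+1)$ and $t=\beta\tau/2$. By Lemma 2, for all large $n$, the probability in (10) is at most $\beta$ for all $P$ and $Q$.

*Construction.* Let $\Gamma_0$ be the region of $A_n$ trained on the first $n$ examples. Let $V_0$ be the next $n$ examples, and define $\nu_0$ by (4). Use the test

$$T(S)=\Pr\{\nu_0(\Gamma_S)\le t\},$$

where the probability is over the order and the seed only. Run the sieve algorithm on the remaining examples. The pilot has size $(k+4)n\le\alpha N$. The quantities $a$ and $b$ of Sect. 5.2 now depend on $\Gamma_0$ and $V_0$, and we bound their means.

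*Genuine samples.* For $S\sim P^n$ independent of the pilot, let $\delta_n=E[\bar P(\Gamma_S\setminus\Gamma_0)]$. By Markov's inequality,

$$E[a]=\Pr\{\nu_0(\Gamma_S)>t\}\le\delta_n/t.$$

*Samples with flipped labels.* Condition on $\Gamma_0$, and let $q=\nu(Z)$. If $q\le\beta$, then $b\le q^k\le\beta$. Otherwise let $Q=\nu/q$ and $S\sim Q^k\times P^{n-k}$. If $Q(\Gamma_S)\ge\tau$, then $\nu(\Gamma_S)\ge2t$. Since $V_0$ is independent of $\Gamma_S$, Chebyshev's inequality gives

$$E[b\mid\Gamma_0]=q^k\Pr\{\nu_0(\Gamma_S)\le t\}\le\Pr\{Q(\Gamma_S)<\tau\}+\frac1{4nt^2}\le\beta+\frac1{4nt^2}.$$

*Conclusion.* Apply Proposition 2 given $\Gamma_0$ and $V_0$, and take expectations. For large $N$ we have $N/n\le2L$. With $C=4(18L)^k/t$, we obtain

$$E[\bar P(\Gamma\setminus\Gamma_0)]\le\frac\alpha2+C\delta_n+o(1),\tag{11}$$

where $o(1)$ does not depend on $P$.

It remains to pass from regions to classifiers. Two classifiers differ at $x$ whenever their regions differ at $(x,0)$ or $(x,1)$, so $\delta_n\le\Delta_n(P)$. The set $\Gamma_0$ contains at least one label for each $x$, and $\Gamma\supseteq\Gamma_0$. Thus $G_N$ differs from $A_n$ only by additional *unknown*'s, and

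$$\mu\{G_N\ne A_n\}=P(\Gamma\setminus\Gamma_0)+\bar P(\Gamma\setminus\Gamma_0)\le PE(A_n)+\bar P(\Gamma\setminus\Gamma_0).$$

For every $c'>0$ we have $E[PE(A_n)]\le c'/n+\Pr\{PE(A_n)>c'/n\}$, and (3) implies $\inf_{c'}\Phi_A(c')=0$. Hence $E[PE(A_n)]\to0$ uniformly in $P$. Together with (11), this proves (5). □

### 5.5 Proof of Theorem 2

We first prove (6). Let $A$ learn $\mathcal P$, fix $\tau\in(0,1)$, and put $m=\lceil\sqrt n\rceil$. Given $n$ examples, select $m$ of them at random, and train $A$ on the others in random order, obtaining a region $\Gamma$. Accept if $\bar v\in\Gamma$ for at most a fraction $\tau/2$ of the selected examples $v$. The probability of acceptance defines a test $T$.

By (1) and Markov's inequality,

$$a(T,P)\le\frac2\tau\,E[PE(A_{n-m})+PU(A_{n-m})],$$

which tends to zero uniformly on $\mathcal P$. If $j$ labels are flipped, the probability that a flipped example is selected is at most $jm/n$. Otherwise $A$ is trained on $S\sim\bar P^j\times P^{n-m-j}$, and the selected examples are independent draws from $P$. By Chebyshev's inequality,

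$$b_j(T,P)\le\frac{jm}n+\Pr\{\bar P(\Gamma_S)<\tau\}+\frac1{m\tau^2}.$$

Lemma 2 with $Q=\bar P$ gives $\kappa_j\le\Phi_A(c)/\pi_j(c/(1-\tau))$. Letting $\tau\to0$ proves (6).

Inequality (6) shows that (a) implies (d). Proposition 1 shows that (c) implies (b), and Sect. 1.2 shows that (b) implies (a).

Finally, assume (d). Choose tests $T_n$ and a nonincreasing sequence $e_n\to0$ with $a(T_n,P)+b_k(T_n,P)\le e_n$ on $\mathcal P$. For large $N$, put

$$\theta=\max\{e_{\lceil\sqrt N\rceil},\,1/N\}^{1/(2k)},\qquad n=\lceil\theta N\rceil.$$

Then $\theta\to0$, $\sqrt N\le n=o(N)$, and $e_n\le\theta^{2k}$. Run the sieve with $T_n$ and $\Gamma_0=\emptyset$. By point 4, $PU(G_N)\le\bar P(\Gamma)$. So (8) gives, uniformly on $\mathcal P$,

$$E[PU(G_N)]\le k\theta+(2+4\cdot9^k)\,\theta^k+k\sqrt{\frac{k\ln N}{2n}}\to0.$$

Also $E[PE(G_N)]\le k/(N-M+1)\to0$ by Proposition 1. This proves (c). □

### 5.6 Proof of Theorem 3

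*If $k>s(H)$, then $\kappa_k=0$.* For some $m\ge2$ there is no star of rank $k$ and width $m$. Let $T$ accept exactly the samples consistent with $H$, so that $a=0$ on $\mathcal P_H$. Given a sample labeled by $h\in H$, call a set of $k$ positions an *edge* if the sample is still accepted after these labels are flipped. By symmetry, $b_k$ is the expected number of edges divided by $\binom nk$.

Suppose that there are $k$ disjoint sets of $m$ positions all of whose transversals are edges. The instances at these positions are distinct. Indeed, for any two of the positions some transversal contains just one, and flipping one of two equal instances destroys consistency. These instances then form a star with $g=h$, a contradiction.

By (Erdős 1964), a $k$-uniform hypergraph on $n$ vertices with no complete $k$-partite subhypergraph with parts of size $m$ has $o(n^k)$ edges. Hence $b_k\to0$ uniformly.

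*If $1\le k\le s(H)$, then $\kappa_k>0$.* Deleting rows from a star leaves a star, so stars of rank $k$ exist in every width. Let $m=n^2$. Take one of width $m+1$, and discard one instance from each row. The function associated with the discarded transversal agrees with $g$ on all remaining instances. Hence the mechanism $P_0$, uniform on these $km$ instances with labels $g$, is in $\mathcal P_H$.

For a transversal $\mathbf x=(x_1,\dots,x_k)$, let $P_{\mathbf x}$ give mass $1/n$ to each example $(x_i,1-g(x_i))$. Let it spread the remaining mass uniformly over the other instances, with labels $g$. This mechanism is also in $\mathcal P_H$.

Let $\Lambda$ be the following distribution of unordered samples. Choose $\mathbf x$ uniformly, take each $(x_i,1-g(x_i))$ once, and add $n-k$ independent uniform instances from outside $\mathbf x$, with labels $g$. This distribution arises in two ways.

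- Draw $n$ examples from $P_{\mathbf x}$ with $\mathbf x$ uniform, and condition on each $x_i$ appearing exactly once. The probability of this event tends to $e^{-k}$.
- Draw $n$ examples from $P_0$ and flip $k$ labels. Condition on the flipped instances lying in different rows and not being repeated. This event has probability $k!\,k^{-k}(1-1/m)^{n-k}\ge e^{-k}-o(1)$.

Suppose that a test accepts with probability $w$ under $\Lambda$. Then $a\ge(e^{-k}-o(1))(1-w)$ for some $P_{\mathbf x}$, while $b_k\ge(e^{-k}-o(1))w$ for $P_0$. Thus $\kappa_k\ge e^{-k}/2$. □

### 5.7 Proofs of Corollaries 2 and 3

*Corollary 2(a), (b).* A star yields $m^r$ labelings of $rm$ instances, so $s(H)\le p$. By Sauer's lemma one can take $p$ to be the VC dimension. If that dimension is infinite, shattered sets provide stars of all ranks and widths.

A family defined with $p$ parameters in an o-minimal structure induces $O(n^p)$ labelings (Johnson and Laskowski 2010). Its consistent samples form a definable, hence Borel, set. The networks mentioned are definable in the real exponential field, which is o-minimal (Wilkie 1996).

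*Corollary 2(c).* Let $1\le r\le d/2$. Divide the points $(t,t^2,\dots,t^d)$, $t=1,\dots,rm$, into $r$ rows, and let $g=0$. Among the integers, the polynomial $-\prod_{i=1}^r((t-t_i)^2-1/4)$ is positive exactly at $t_1,\dots,t_r$. Hence $s(H)\ge\lfloor d/2\rfloor$.

Conversely, take a star of rank $r$ and width $m+1$, and discard one instance per row. On the remaining instances, a half-space can flip any subset $J$ of a transversal. Let $v_x=(2g(x)-1)(x,1)\in\mathbb R^{d+1}$. For each such $J$ there is a vector $w_J$ with $\langle w_J,v_x\rangle$ negative for $x\in J$ and positive otherwise. Rescale the $v_x$ so that $\langle w_\emptyset,v_x\rangle=1$. Their convex hull is a polytope of dimension at most $d$, with at most $rm$ vertices.

Fix a transversal $I$. The vectors $(\langle w_J,v_x\rangle)_{x\in I}$, for $J\subseteq I$, meet every open orthant of $\mathbb R^r$. No linear functional is positive on all of them, so some convex combination is zero. The same combination of the $w_J$ vanishes on $v_x$ for $x\in I$, and is positive on the other $v_x$. Thus the $m^r$ transversals give distinct faces. By the upper bound theorem (McMullen 1970), the polytope has $O((rm)^{\lfloor d/2\rfloor})$ faces. Letting $m\to\infty$ gives $r\le\lfloor d/2\rfloor$. □

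*Corollary 3.* We first show that $\kappa_{d+1}=0$. Accept a sample if the convex hull $K'$ of its positive instances contains no negative instance. Then $a=0$.

Let $K$ be the true convex set, and suppose that a sample with flipped instances $x_0,\dots,x_d$ is accepted. The sets $K$, $K'$ and $K\cap K'$ contain the same unflipped instances. Empirical frequencies converge to $\mu$ uniformly over convex sets (Ranga Rao 1962). So $\mu(K\triangle K')$ is bounded by a variable that does not depend on $K$ and tends to zero in probability.

Fix $\delta>0$. The $\rho$-neighborhood of the boundary of a convex subset of the cube has volume $O(\rho)$, uniformly in the subset. Hence there is $\rho\in(0,1)$, independent of $K$, such that with probability at least $1-\delta$ all $x_i$ are farther than $\rho$ from the boundaries of $K$ and of the cube, and their simplex has volume at least $\rho$. On this event there are two cases.

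- Some $x_i$ is in $K$. Then it is not in $K'$, and half of the ball of radius $\rho$ around it lies in $K\setminus K'$.
- No $x_i$ is in $K$. Then all are in $K'$, and their simplex, shrunk towards $x_0$ by the factor $\rho/\sqrt d$, lies in $K'\setminus K$.

In both cases $\mu(K\triangle K')$ is at least a positive constant. Thus $b_{d+1}\le\delta+o(1)$ uniformly in $K$, and $\kappa_{d+1}=0$.

We now show that $\kappa_d>0$. Below, $c_1,\dots,c_4$ are positive constants and $n$ is large. Write $x=(x',x'')\in\mathbb R^{d-1}\times\mathbb R$. Fix small disjoint closed cubes $C_1,\dots,C_d\subseteq[0,1]^d$ such that $x_1',\dots,x_d'$ are affinely independent whenever $x_i\in C_i$. Consider the linear map from the $d$ coefficients of an affine function $\ell$ to the values $\ell(x_i')$. By compactness, this map and its inverse are uniformly bounded.

Draw the coefficients uniformly from a large fixed box, and label by the slab $\{|x''-\ell(x')|\le1/n\}$. For given $x_i\in C_i$, the slab contains all the $x_i$ with probability at least $c_1n^{-d}$. When it does, its part in the unit cube lies in a set $O(x_1,\dots,x_d)$ of volume at most $c_2/n$.

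Let $F$ be the set of samples with exactly $d$ positive instances, one in each $C_i$, and no negative instance in $O(x_1,\dots,x_d)$. Let $\Lambda$ be the distribution of a sample labeled by the empty set, with $d$ labels flipped at random positions. Then $\Lambda(F)\ge c_3$. On $F$, the density of $\Lambda$ is $1/\binom nd$. The density of a sample labeled by the random slab is at least $c_1n^{-d}\ge c_4/\binom nd$ there, and we may take $c_4\le1$.

For any test, therefore, some slab has $a\ge c_4\int_F(1-T)\,d\Lambda$, while the empty set has $b_d\ge\int_FT\,d\Lambda$. Hence $\kappa_d\ge c_3c_4/2$. □
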